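\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}

\title{Why Is It Hard to Control an Election by Breaking Ties?\\
\large Short Proofs for Baldwin, Coombs and Two-Stage Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mattei, Narodytska and Walsh showed that it is NP-complete to decide
whether the chair of an election can make a given candidate win by
breaking ties. Their result holds for the multi-round rules of Baldwin
and Coombs, and even for a two-stage rule built from veto and plurality.
We give short, self-contained proofs for all three, covering Coombs both
with and without its majority stopping condition. As in the original,
the numbers of candidates and voters are unbounded. Each reduction
starts from \textsc{Clique} or \textsc{Exact Cover by 3-Sets} and adds
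at most three auxiliary candidates. The two multi-round proofs each
follow from three score formulas, and the two-stage proof needs only two
kinds of vote.
\end{abstract}

\section{INTRODUCTION}

Many voting rules reach a decision by discarding weak candidates. When
several candidates are equally weak, somebody has to choose between
them, and this choice can change every later round. Bartholdi, Tovey and
Trick \cite{btt} proposed asking how difficult it is for a chair to
exploit her powers over an election. For the power to break ties, this
is the question of who wins under parallel universes tie-breaking. It is
known to be NP-complete for STV \cite{crx,bbp} and for ranked pairs
\cite{bf}.

Mattei, Narodytska and Walsh \cite{mnw} showed that the problem is
NP-complete for the rules of Baldwin and Coombs, and that two stages are
already enough for hardness. Their arguments adapt earlier reductions.
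For Baldwin, they sketch a change to the manipulation proof of
Narodytska, Walsh and Xia \cite{nwx}, which has six families of votes
and follows the election in blocks of four rounds. For Coombs, they
sketch a change to the proof of Davies, Narodytska and Walsh \cite{dnw},
which has 37 families of votes and four phases. For two stages, they
surround a candidate deletion reduction from \cite{btt} with blocks of
dummy candidates.

The closest later work is by Boehmer, Bredereck and Peters \cite{bbp},
who reprove hardness for Baldwin and for Coombs without the majority
stop. As we recall their constructions, the first uses \textsc{Vertex
Cover} in cubic graphs and several groups of dummy candidates, and the
second uses \textsc{Clique} in regular graphs and a dummy candidate for
each vertex. They also obtain finer results, such as hardness of Baldwin
with eight voters, which we do not recover.

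In this paper, we give direct proofs of the three results of \cite{mnw}
(Theorems 5, 6 and 9 and Corollary 1 there). They need no groups of
dummy candidates and no regularity assumption. For Baldwin, one
candidate both balances the scores and tests the cover, and a single
inequality replaces the analysis of the elimination order. For Coombs,
we give votes to \emph{all} pairs of vertices, adjacent or not. The
vertices then stay exactly tied while the chair chooses among them, and
the graph shows up only in the scores of two other candidates. For two
stages, we make the chair's budget too small to do anything but
eliminate a clique. The idea used for Coombs also gives a very short
proof of the hardness of hybrid plurality (Theorem 12 of \cite{mnw}).

Several ingredients are borrowed. For Baldwin, the pairs of votes are
McGarvey's \cite{mcg}, and the plan of letting an eliminated set drag
down its elements comes from \cite{nwx,mnw}. For Coombs, we owe the
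choice of \textsc{Clique} to \cite{bbp}, and a cascade of vetoes that
finishes the election appears in \cite{dnw}. Making all voters veto one
candidate, so that the others tie, is from \cite{mnw}. Encoding an edge
by a vote that begins with its endpoints is a standard device.

\section{FORMAL BACKGROUND}

An election has a set of candidates and a profile, which is a list of
unweighted votes. Each vote is a strict linear order of the candidates.
Among the candidates that remain, a vote gives a \emph{plurality point}
to the first, a \emph{veto} to the last, and to each candidate one
\emph{Borda point} for every candidate below it. We use the following
rules.

\begin{description}
\item[Baldwin:] Repeatedly eliminate a candidate with the fewest Borda
points, recomputing the scores each time. The last candidate wins.
\item[Coombs:] Repeatedly eliminate a candidate with the most vetoes,
recomputing each time. In the \emph{simplified} version, the last
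candidate wins. In the \emph{unsimplified} version, we stop as soon as a
candidate is first in at least half of the votes, and elect that
candidate. (Our proof is unchanged if a strict majority is required.)
\item[Veto then plurality:] Count the vetoes once and eliminate the half
of the candidates with the most vetoes. Elect a plurality winner among
the survivors.
\item[Hybrid plurality \cite{el}:] For $k$ rounds, eliminate a candidate
with the fewest plurality points, recomputing each time. Elect a
plurality winner among the survivors.
\end{description}

A tie-breaking rule selects one member of any set of tied candidates.

\medskip
\noindent\textbf{Name:} \textsc{Control by Tie-Breaking}\\
\textbf{Question:} For a given profile and candidate $p$, does some
tie-breaking rule make $p$ the winner?
\medskip

A \emph{run} is an execution of the voting rule with any choices at
ties. Every tie-breaking rule produces a run. Conversely, given a run,
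list the candidates in order of elimination, followed by the survivors,
with the winner last. Breaking ties against candidates who are earlier
in this list reproduces the run. So we only need to ask whether $p$ wins
some run, whether or not tie-breaking must follow a linear order. A run
can be checked in polynomial time, so all our problems are in NP.

The only outside facts we need are that two problems are NP-complete
\cite{gj}. \textsc{Clique} asks whether a graph $(V,E)$ has $k$ pairwise
adjacent vertices; we may assume $3\le k\le |V|$, and we write $n=|V|$.
\textsc{Exact Cover by 3-Sets} (\textsc{X3C}) gives a set $U$ of $3q$
elements and a family $\mathcal S$ of 3-element subsets, and asks
whether $q$ of these subsets cover $U$. Such a cover contains each
element exactly once.

\section{BREAKING TIES OVER MANY ROUNDS}

Both reductions in this section have two auxiliary candidates, the
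preferred candidate $p$ and a rival $d$. Once $d$ is gone the chair can
protect $p$, but removing $d$ requires a solution to the source problem.

\subsection{Baldwin's rule}

We describe the profile by weighted arcs. An arc $a\to b$ of weight $w$
stands for $w$ copies of the two votes
\[
a\succ b\succ O \qquad\text{and}\qquad \mathrm{rev}(O)\succ a\succ b,
\]
where $O$ lists the other candidates and $\mathrm{rev}(O)$ is its
reverse. These two votes disagree on every pair except $\{a,b\}$. Hence,
up to a constant common to all candidates in a round, the Borda score of
a candidate is its \emph{net score}: the weight of its outgoing arcs
minus the weight of its incoming arcs, counting only arcs between
remaining candidates. Net scores sum to zero.

\begin{theorem}\label{thm:baldwin}
Control by tie-breaking is NP-complete for Baldwin's rule.
\end{theorem}

\begin{proof}
We reduce from \textsc{X3C}. Let $|\mathcal S|=q+t$, and let $\deg(x)$
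be the number of sets containing the element $x$. We may assume
$t\ge1$ and $\deg(x)\ge1$ for all $x$, since other instances are
trivial. The candidates are $U\cup\mathcal S\cup\{p,d\}$, and the arcs
are:
\begin{itemize}
\item $d\to p$, of weight $3t$;
\item $x\to S$, of weight $t+2$, whenever $x\in S$;
\item $S\to d$, of weight $6$, for each set $S$;
\item $d\to x$, of weight $a_x=3t+(t+2)(\deg(x)-1)\ge3$, for each
element $x$.
\end{itemize}
While $p$ and $d$ remain, $p$ has net score $-3t$. Define the
\emph{lead} $\ell(c)$ of a candidate as its net score minus that of $p$.
If $j$ sets have been eliminated and $R$ is the set of remaining
elements, adding up the arcs gives
\begin{align}
\ell(S)&=(t+2)\cdot\#\{\text{eliminated elements of }S\},\label{eq:S}\\
\ell(x)&=(t+2)\cdot\bigl(1-\#\{\text{eliminated sets containing }x\}\bigr),
\label{eq:x}\\
\ell(d)&=\textstyle\sum_{x\in R}a_x-6(q-j).\label{eq:d}
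\end{align}

Suppose there is an exact cover. Eliminate its $q$ sets, then all the
elements, then $d$. By \eqref{eq:S}--\eqref{eq:d}, each of these
candidates has lead $0$ when its turn comes, and no lead is ever
negative. (For $d$, note that $\ell(d)\ge 9q-6q$ while all elements
remain, and that $j=q$ afterwards.) So these eliminations are legal.
Now $p$ has no arcs and has net score $0$. As net scores sum to zero,
every later round has a lowest scoring candidate other than $p$. The
chair eliminates that candidate, and $p$ wins.

Conversely, suppose $p$ wins, and consider the moment at which $d$ is
eliminated. Every element eliminated so far had lead at most $0$ at the
time, so by \eqref{eq:x} it lies in one of the $j$ eliminated sets.
Hence $|R|\ge 3(q-j)$. Since $\ell(d)\le0$, equation \eqref{eq:d} gives
\[
3|R|\;\le\;\sum_{x\in R}a_x\;\le\;6(q-j)\;\le\;2|R|.
\]
Thus $R$ is empty and $j=q$, and the eliminated sets are an exact cover.
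\end{proof}

\subsection{Coombs's rule}

In the next election, $p$ stays level with the vertices exactly as long
as the eliminated vertices form a clique. The rival $d$ catches up when
this clique has size $k$.

\begin{theorem}\label{thm:coombs}
Control by tie-breaking is NP-complete for both the simplified and the
unsimplified Coombs rule.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique}. Add isolated vertices so that
$n\ge k^2$ and $n\ge2|E|$, and fix an order on $V$. The candidates are
$V\cup\{p,d\}$. For a list $L$ of at most two vertices, we define two
votes, written from last place upwards, with $V\setminus L$ in the fixed
order:
\[
A(L):\ L\prec p\prec d\prec V\setminus L,
\qquad\qquad
B(L):\ L\prec d\prec V\setminus L\prec p.
\]
The profile contains:
\begin{itemize}
\item $B(u,v)$ and $B(v,u)$ for each edge $\{u,v\}$;
\item $A(u,v)$ and $B(v,u)$ for each non-edge $\{u,v\}$, where $u<v$;
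\item $A(v)$ for each vertex $v$;
\item $n$ copies of $A(\emptyset)$ and $n-k(k-2)$ copies of
$B(\emptyset)$.
\end{itemize}
Suppose the eliminated candidates are $j<n$ vertices, with $f$ non-edges
among them. Every ordered pair of distinct vertices is the list of
exactly one vote. So a remaining vertex $v$ is vetoed by the $n$ votes
whose list starts with $v$, and by the $j$ votes with list $(u,v)$ where
$u$ is eliminated. A vote whose whole list is eliminated vetoes $p$ if
it is an $A$-vote, and $d$ if it is a $B$-vote. The numbers of vetoes
are therefore
\begin{align}
\mathrm{veto}(v)&=n+j,\label{eq:cv}\\
\mathrm{veto}(p)&=n+j+f,\label{eq:cp}\\
\mathrm{veto}(d)&=n-k(k-2)+j(j-1)-f\notag\\
&=n+j-f-\bigl(k(k-2)-j(j-2)\bigr).\label{eq:cd}
\end{align}
The last bracket is positive for $j<k$ and zero for $j=k$. We take the
simplified rule first.

Suppose $p$ wins. By \eqref{eq:cv} and \eqref{eq:cd}, $d$ cannot be
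eliminated in the first $k$ rounds, so these rounds eliminate $k$
vertices. If $f>0$ at that point, then $p$ has strictly the most vetoes
and is eliminated next. So $f=0$, and these vertices form a clique.

Conversely, suppose there is a $k$-clique. While its vertices are being
removed we have $f=0$, so the chair can eliminate all of them and then
$d$. From then on, \eqref{eq:cv} and \eqref{eq:cp} still hold, except
that the vetoes which $d$ would have received all go to the earliest
remaining vertex. There are at least $j(j-1)-f\ge f$ of these. So that
vertex always has the most vetoes, the chair eliminates it, and $p$
wins.

It remains to check that the majority stop spoils neither direction.
While at most $k$ vertices are eliminated, every $A$-vote has a vertex
in first place, since $n>k+2$. The $A$-votes outnumber the $B$-votes by
$n-2|E|+k(k-2)>0$. So $p$ cannot win by the stop during these rounds,
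and the first direction stands. In the run built for the second
direction, $d$ is present only during these rounds and so is never
ranked first. A vertex is ranked above $p$ only in $A$-votes whose list
omits it, and there are at most $n+(n-1)+\binom{n-1}{2}=(n^2+n)/2$ of
those. This is less than half of the $n^2+2n-k(k-2)$ votes. So the stop
can only elect $p$.
\end{proof}

\section{BREAKING TIES IN TWO STAGES}

When a rule has two stages, one large tie in the first stage is enough
to encode the choice of a clique.

\begin{theorem}\label{thm:two}
Control by tie-breaking is NP-complete for the two-stage rule that
eliminates half of the candidates by veto and then applies plurality.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique}, and may assume that $k\ge5$ and
$n=2k-1$. To arrange this, add vertices adjacent to all others, raising
$k$ by one each time, until $k\ge5$ and $n\le2k-1$. Then add isolated
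vertices. The $2k+2$ candidates are $V\cup\{p,d,z\}$, and the profile
contains:
\begin{itemize}
\item two votes $u\succ v\succ p\succ\cdots\succ z$ for each edge
$\{u,v\}$;
\item $k(k-1)-1$ votes $d\succ\cdots\succ p\succ z$.
\end{itemize}
The dots stand for the other candidates in any order. All vetoes go to
$z$, so the first stage eliminates $z$ and any set $D$ of $k$ further
candidates that the chair chooses.

Suppose $p$ survives. The votes of the second kind all go to the same
surviving rival, so $p$ scores exactly twice the number of edges inside
$D$. To win, $p$ needs at least $k(k-1)-1$ points. Then $D$ contains
$\binom k2$ edges, and so is a $k$-clique.

Conversely, if $D$ is a $k$-clique, then $p$ scores $k(k-1)$ and $d$
scores one less. Each vertex scores at most $2(n-1)=4(k-1)<k(k-1)$. So
$p$ is the only plurality winner.
\end{proof}

For hybrid plurality, we again use all pairs to keep the vertices tied.

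\begin{theorem}\label{thm:hyb}
Control by tie-breaking is NP-complete for hybrid plurality when the
number $k$ of elimination rounds is part of the input.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Clique} with $k<n$, and use $k$ rounds. The
candidates are $V\cup\{p,d\}$. For each ordered pair $(u,v)$ of distinct
vertices, there is a vote beginning $u\succ v\succ p$ if $\{u,v\}$ is an
edge, and beginning $u\succ v\succ d$ otherwise. Add $2n+1$ votes with
$p$ first and $2n+k(k-1)$ votes with $d$ first.

After $j$ vertices are eliminated, each remaining vertex has $n-1+j<2n$
points. So the first stage eliminates any $k$ vertices that the chair
chooses. If there are $f$ non-edges among them, then $p$ has
$2n+1+k(k-1)-2f$ points and $d$ has $2n+k(k-1)+2f$. Hence $p$ wins if
and only if $f=0$.
\end{proof}

\section{CONCLUSION}

We have reproved that control by tie-breaking is NP-complete for
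Baldwin, for both versions of Coombs, and for two rules with two stages.
In each case, the scores that matter have a closed form in terms of the
set of eliminated candidates. Table~\ref{tab} lists the reductions. We
have not revisited the results of \cite{mnw} on Cup-based rules or on
polynomial cases. Our profiles use polynomially many voters, and it
would be interesting to find an equally short proof for Baldwin with a
constant number.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Rule & Source problem & Candidates & Result in \cite{mnw}\\
\midrule
Baldwin & \textsc{X3C} & elements, sets, $p$, $d$ & Theorem 5\\
Coombs (both versions) & \textsc{Clique} & vertices, $p$, $d$
  & Theorem 6, Corollary 1\\
Veto then plurality & \textsc{Clique} & vertices, $p$, $d$, $z$
  & Theorem 9\\
Hybrid plurality ($k$ in input) & \textsc{Clique} & vertices, $p$, $d$
  & Theorem 12 (hardness)\\
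\bottomrule
\end{tabular}
\caption{The four reductions. Vertices are those of the padded graph.}
\label{tab}
\end{table}

\end{document}
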